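\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Qs}{\mathcal Q}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{The Asymptotic Rank of the Robust Kalman Filter:\\ the Case of a Normal State Matrix and No Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without process noise, the covariance of the Kalman filter vanishes along the stable modes. We ask how many of these directions keep a nonzero variance in the minimax robust Kalman filter with a relative entropy tolerance. For an invertible normal state matrix and almost every positive definite initial covariance, we prove that at most one does, whatever the tolerance. None does if some mode is neutral or weakly unstable. For constant observable models in this class, we find the exact tolerance at which the extra direction appears in two cases: stable models, where we also give the rank-one asymptote in closed form, and models with sufficiently strong instabilities whose slowest stable mode is real and simple. For large tolerances, the rank bound extends to all invertible strict contractions, on an open dense set of initial covariances. An example shows that it fails for general stable matrices.
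\end{abstract}

\begin{IEEEkeywords}
Robust Kalman filtering, degenerate densities, low-rank filtering, Riccati iteration, covariance collapse.
\end{IEEEkeywords}

\section{Introduction}
The robust Kalman filter of Levy and Nikoukhah \cite{LN} solves a minimax game at each time step. The hostile player picks a transition density in a Kullback--Leibler ball about the nominal one, and the radius $c$ of the ball is called the tolerance. Motivated by low-rank filtering in the geosciences, Yi and Zorzi \cite{YZ} extended the filter to degenerate densities. In particular, it can be applied to a state which evolves deterministically.

For the standard filter, deterministic dynamics is known to produce low rank. If the state matrix $A$ has $n_u$ eigenvalues of modulus at least one, all but at most $n_u$ eigenvalues of the covariance tend to zero \cite{Guru,Bocquet}. Multiplying the covariance by a constant at each step counteracts this collapse, and the number of retained directions grows with the constant; see \cite{Scheffler} for a numerical study.

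The robust filter also inflates the covariance, but in a nonlinear way. The convergence results that we know of restrict the tolerance \cite{ZL,Z17,YZ} or, in the risk sensitive version, the risk parameter and the initial covariance \cite{ZY}. The closest to our work is \cite[Lemma 4]{YZ}. Its proof shows that the variance of the stable deterministic modes vanishes if $\rho r^2<1$, where $r$ is their spectral radius and $\rho>1$ solves $\rho-\ln\rho-1=2c$. For $r=0.9$ this covers tolerances up to about $0.012$. It is then natural to ask how many stable directions survive beyond this range, that is, how much rank robustness costs.

We show that it costs at most one dimension when there is no process noise and $A$ is invertible and normal, i.e. $AA^\top=A^\top A$. Symmetric matrices, circulant discretizations of advection and diffusion, and diagonalizable models in real modal form are normal. For almost every positive definite initial covariance, and any tolerances, all but at most $n_u+1$ eigenvalues of the covariance decay exponentially. The bound drops to $n_u$ if $A$ has an eigenvalue with modulus in $[1,1/r)$ (Theorem \ref{th:rank}).

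We then consider constant observable models in this class. If $A$ is stable, the condition of \cite{YZ} is sharp up to equality: for $\rho r^2>1$ the covariance generically approaches an explicit sequence of rank one (Theorem \ref{th:stable}). Without neutral modes, an eigenvalue with modulus in $(1,1/r)$ gives generic convergence for every tolerance. If all unstable moduli exceed $1/r$ and the slowest stable mode is real and simple, a scalar convex problem gives the tolerance at which a steady state of rank $n_u+1$ appears (Theorem \ref{th:mixed}).

Two ingredients come from earlier work. Pulling the information matrix back to time zero is used for the standard filter in \cite{Bocquet}. The invariance of unordered pairs is the basic principle of competitive dynamical systems \cite{Hirsch}. We show that the robust iteration obeys this principle, and we combine it with a conservation law for projected areas.

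Section \ref{sec:it} describes the iteration and its order structure. Section \ref{sec:tr} contains the area argument, which yields the rank bounds in Section \ref{sec:rank}. Section \ref{sec:ss} treats constant parameters. Examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.

{\em Notation:} $\Qs^n$ is the space of real symmetric $n\times n$ matrices and $\Qs^n_+$ the cone of positive definite ones. For $K\in\Qs^n$, $\sigma_i(K)$ is the $i$-th largest eigenvalue, with $\sigma_i(K)=0$ for $i>n$, and $\sigma_{min},\sigma_{max}$ are the extreme ones. $K$ is indefinite if $\sigma_{min}(K)<0<\sigma_{max}(K)$. Norms are Euclidean or spectral, and superscripts such as $K^{12}$ denote blocks. A property is {\em generic} if it holds on an open subset of $\Qs^n_+$ whose complement has Lebesgue measure zero. This notion is unchanged by matrix inversion. We write $\varepsilon$ for positive constants which do not depend on $t$.

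\section{Robust Riccati iteration without process noise}\label{sec:it}
Consider the nominal model
\[
x_{t+1}=Ax_t,\qquad y_t=C_tx_t+D_tv_t,
\]
where $A\in\Rs^{n\times n}$ is invertible, $v_t$ is normalized white Gaussian noise and $D_tD_t^\top>0$. We assume that $S_t:=C_t^\top(D_tD_t^\top)^{-1}C_t$ is bounded. Given tolerances $c_t>0$, the filter of \cite[Algorithm 1]{YZ} computes its gain from $\tilde P_t=(I-\theta_tP_t)^{-1}P_t$, where
\begin{equation}\label{eq:P}
P_{t+1}=A\big(I+P_t(S_t-\theta_tI)\big)^{-1}P_tA^\top .
\end{equation}
The risk sensitivity parameter $\theta_t\in(0,1/\sigma_{max}(P_t))$ is the solution to
\[
\tr h(\theta_tP_t)=c_t,\qquad h(x):=\frac12\Big(\ln(1-x)+\frac{x}{1-x}\Big)=\frac12\sum_{k\ge2}\Big(1-\frac1k\Big)x^k .
\]
By the implicit function theorem, $\theta_t$ and $P_{t+1}$ are smooth functions of $P_t\in\Qs^n$ near any nonzero positive semidefinite matrix.

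Unless stated otherwise, $P_0>0$. Then $Y_t:=P_t^{-1}$ satisfies
\begin{equation}\label{eq:Y}
Y_{t+1}=A^{-\top}(Y_t-\theta_tI+S_t)A^{-1}.
\end{equation}
For a tolerance $c$ and a positive definite $Y$ of any size, let $\theta(Y)\in(0,\sigma_{min}(Y))$ solve
\[
\gamma(Y,\theta):=\tr h(\theta Y^{-1})=c .
\]
Let $\rho_k>1$ solve $k(\rho_k-\ln\rho_k-1)=2c$, and put $\rho=\rho_1$.

\begin{lemma}\label{lem:theta}
The function $\theta(\cdot)$ is homogeneous of degree one on $\Qs^n_+$. Its gradient $\Gamma$ satisfies $\Gamma>0$ and $\tr\Gamma<1$, and
\begin{equation}\label{eq:bounds}
(1-\rho_n^{-1})\,\sigma_{min}(Y)\le\theta(Y)\le(1-\rho^{-1})\,\sigma_{min}(Y).
\end{equation}
\end{lemma}
\begin{proof}
Homogeneity is clear. Put $x_i=\theta(Y)/\sigma_i(Y)\in(0,1)$. By implicit differentiation, $\Gamma$ has the eigenvectors of $Y$ and the eigenvalues
\begin{equation}\label{eq:grad}
\frac{h'(x_i)x_i^2}{\sum_jh'(x_j)x_j},\qquad h'(x)=\frac{x}{2(1-x)^2}.
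\end{equation}
They are positive and their sum is less than one. Finally, $c/n\le h(\max_ix_i)\le c$ and $h(1-\rho_k^{-1})=c/k$.
\end{proof}

Let $\Delta_t$ be the difference of two solutions of (\ref{eq:Y}), or the derivative of $Y_t$ with respect to $Y_0$ in a direction $\Delta_0$. In both cases
\begin{equation}\label{eq:D}
\Delta_{t+1}=A^{-\top}(\Delta_t-u_tI)A^{-1},\qquad u_t=\tr(\Gamma_t\Delta_t),
\end{equation}
with $\Gamma_t>0$ and $\tr\Gamma_t<1$. For a difference, $\Gamma_t$ is the average of the gradient over the segment joining the two solutions.

\begin{lemma}\label{lem:sep}
Let $A=\diag(A_1,A_2)$ with $\alpha:=\|A_2\|$ and $\|A_1^{-1}\|\le1/\alpha$, where $A_1$ may be void. Let $\Delta_0=\diag(0,\Delta_0^{22})$ with $\Delta_0^{22}$ indefinite. Then $\Delta_t^{22}$ is indefinite for all $t$, and $\|\Delta_t^{22}\|\ge\varepsilon\alpha^{-2t}$.
\end{lemma}
\begin{proof}
By (\ref{eq:D}), $\Delta_t$ is block diagonal. Let $a_t$ and $b_t$ be the smallest and largest eigenvalues of $\Delta_t^{22}$. We prove by induction that
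\[
a_t<0<b_t,\qquad a_tI\le\Delta_t\le b_tI .
\]
This holds for $t=0$. If it holds at time $t$, then $a_t<u_t<b_t$. Let $x$ be a unit eigenvector of $\Delta_t^{22}$ for $b_t$. The quadratic form $\Delta_{t+1}^{22}$ takes the value $b_t-u_t$ at $A_2x$, and $\|A_2x\|\le\alpha$. Arguing in the same way for $a_t$, we get
\[
b_{t+1}\ge\alpha^{-2}(b_t-u_t)>0,\qquad a_{t+1}\le\alpha^{-2}(a_t-u_t)<0 .
\]
Since $\|A_1^{-1}\|\le1/\alpha$, the block $\Delta_{t+1}^{11}$ lies between $\alpha^{-2}(a_t-u_t)I$ and $\alpha^{-2}(b_t-u_t)I$. This completes the induction. Moreover, $b_{t+1}-a_{t+1}\ge\alpha^{-2}(b_t-a_t)$.
\end{proof}

\section{The limit of the pulled-back information}\label{sec:tr}
In this section $A$ is split as in Lemma \ref{lem:sep}, with $\alpha<1$. Put $M_t=(A_2^t)^\top A_2^t$. By (\ref{eq:Y}),
\begin{equation}\label{eq:Z}
Z_t:=(A_2^t)^\top Y_t^{22}A_2^t=Y_0^{22}+\sum_{k<t}(A_2^k)^\top S_k^{22}A_2^k-\sum_{k<t}\theta_kM_k .
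\end{equation}
The first sum converges to a matrix $W$ which does not depend on $Y_0$. The second sum is increasing, and it is bounded because $Z_t>0$. Hence
\begin{equation}\label{eq:Zinf}
Z_t\to Z_\infty=Y_0^{22}+W-\sum_{k\ge0}\theta_kM_k\ \ge0 .
\end{equation}
We will see that only the kernel of $Z_\infty$ can keep a nonzero variance.

If $A$ is diagonal, (\ref{eq:Zinf}) subtracts an unknown diagonal matrix from a given one, as in factor analysis. Counting parameters then allows any kernel dimension $k$ with $k(k+1)/2$ at most the size of $A_2$. The next result shows that the whole sequence $\theta_t$ counts as a single parameter. Define
\[
\Psi_t(Y_0)=Y_0-\sum_{k<t}\theta_k\diag(0,M_k),\qquad\Psi=\lim_{t\to\infty}\Psi_t,\qquad J=\diag(0,I).
\]

\begin{proposition}\label{prop:null}
Assume that $A_2$ is normal and that $\sum_t\theta_t\alpha^{2t}$ converges uniformly for $Y_0$ in compact subsets of $\Qs^n_+$. Let $\mathcal N\subset\Qs^n$ be a closed set of measure zero such that $\mathcal N+\Rs J=\mathcal N$. Then $\Psi(Y_0)\notin\mathcal N$ for generic $Y_0$.
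\end{proposition}
\begin{proof}
The map $\Psi$ is continuous, so $\Psi^{-1}(\mathcal N)$ is closed in $\Qs^n_+$. Fix $\tau>0$, put $\mathcal H=\{Y_0>0:\tr Y_0^{22}=\tau\}$, and let $\mathcal K\subset\mathcal H\cap\Psi^{-1}(\mathcal N)$ be compact. By Fubini's theorem, it is enough to prove that $\mathcal K$ has measure zero in $\mathcal H$.

{\em Step 1: $\Psi_t(\mathcal H)$ is unordered.} Suppose that $Y_0,Y_0'\in\mathcal H$ and
\[
\Psi_t(Y_0)-\Psi_t(Y_0')=\diag(0,N)
\]
with $N$ semidefinite, possibly zero. Then $\Delta_0=Y_0-Y_0'$ equals $\diag(0,\Delta_0^{22})$ with $\tr\Delta_0^{22}=0$, and $N=(A_2^t)^\top\Delta_t^{22}A_2^t$ by (\ref{eq:Z}). A nonzero traceless symmetric matrix is indefinite, so Lemma \ref{lem:sep} forces $\Delta_0=0$. In the same way, if $\Delta_0$ is tangent to $\mathcal H$ and $d\Psi_t(\Delta_0)=\diag(0,N)$ with $N$ semidefinite, then $\Delta_0=0$.

{\em Step 2: a conserved Jacobian.} For $Y_0\in\mathcal H$ and symmetric $N$, let $\mathcal J_t(Y_0,N)$ be the determinant, in fixed orthonormal bases, of the linear map
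\[
(\Delta_0,s)\mapsto d\Psi_t(\Delta_0)+s\diag(0,N)\in\Qs^n,
\]
where $\Delta_0$ is tangent to $\mathcal H$ and $s\in\Rs$. It is linear in $N$. By Step 1 it does not vanish on the convex set of nonzero $N\ge0$, so it has a constant sign there.

The vectors $d\Psi_{t+1}(\Delta_0)$ and $d\Psi_t(\Delta_0)$ differ by a multiple of $\diag(0,M_t)$. Column operations therefore give
\begin{equation}\label{eq:flux}
\mathcal J_{t+1}(Y_0,M_t)=\mathcal J_t(Y_0,M_t).
\end{equation}
Orient the bases so that $\mathcal J_0(Y_0,N)$ is a positive constant times $\tr N$. By (\ref{eq:flux}) and induction, $\mathcal J_t(Y_0,N)>0$ for all $t$ and all nonzero $N\ge0$.

{\em Step 3: the projected areas vanish.} Since $A_2$ is normal, $M_t=\sum_{i=1}^m\alpha_i^{2t}\Pi_i$, where $\alpha_1>\dots>\alpha_m>0$ and the $\Pi_i$ are the spectral projectors of $A_2^\top A_2$. Put
\[
a_{t,i}=\int_{\mathcal K}\mathcal J_t(Y_0,\Pi_i)\,dY_0\ \ge0 .
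\]
By Step 1, $(Y_0,s)\mapsto\Psi_t(Y_0)+sJ$ is injective on $\mathcal H\times\Rs$. A change of variables gives
\[
\sum_ia_{t,i}=\operatorname{vol}\big(\Psi_t(\mathcal K)+[0,1]J\big).
\]
As $\Psi_t\to\Psi$ uniformly on $\mathcal K$, these sets eventually lie in any neighborhood of $\Psi(\mathcal K)+[0,1]J$. The latter is a compact subset of $\mathcal N$, so it has measure zero. Therefore $\delta_t:=\sup_{s>t}\sum_ia_{s,i}\to0$.

{\em Step 4: induction over the moduli.} By (\ref{eq:flux}),
\[
b_t:=\sum_i\alpha_i^{2t}a_{t,i}=\sum_i\alpha_i^{2t}a_{t+1,i}.
\]
Hence, for each $j$,
\begin{equation}\label{eq:b}
b_{t+1}-\alpha_j^2b_t=\sum_i(\alpha_i^2-\alpha_j^2)\,\alpha_i^{2t}a_{t+1,i}.
\end{equation}
Step 3 gives $b_t=o(\alpha_1^{2t})$. Suppose that $b_t=o(\alpha_j^{2t})$ for some $j<m$. The right side of (\ref{eq:b}) is at least $-\delta_t\alpha_{j+1}^{2t}$, and thus
\[
\frac{b_t}{\alpha_j^{2t}}=\sum_{s\ge t}\Big(\frac{b_s}{\alpha_j^{2s}}-\frac{b_{s+1}}{\alpha_j^{2s+2}}\Big)\le\frac{\delta_t}{\alpha_j^2}\sum_{s\ge t}\Big(\frac{\alpha_{j+1}}{\alpha_j}\Big)^{2s}.
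\]
So $b_t=o(\alpha_{j+1}^{2t})$, and by induction $b_t=o(\alpha_m^{2t})$. On the other hand, (\ref{eq:b}) with $j=m$ gives $b_t\ge\alpha_m^{2t}b_0$. We conclude that $b_0=0$. Since $b_0$ is a positive multiple of the measure of $\mathcal K$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:ker}
Under the assumptions of Proposition \ref{prop:null}, let $L$ be a matrix-valued affine function of $Y_0^{12}$ which is not identically zero. For generic $Y_0$, $\dim\ker Z_\infty\le1$ and $\ker Z_\infty\cap\ker L(Y_0^{12})=\{0\}$.
\end{corollary}
\begin{proof}
Let $\mathcal N$ be the set of $X\in\Qs^n$ such that $X^{22}+W$ has a multiple eigenvalue or an eigenvector in $\ker L(X^{12})$. The first condition is the vanishing of a discriminant. The second is the vanishing of the determinant of a finite observability Gramian. Neither polynomial is identically zero, and $\mathcal N+\Rs J=\mathcal N$. For $X=\Psi(Y_0)$ we have $X^{22}+W=Z_\infty$ and $X^{12}=Y_0^{12}$, so Proposition \ref{prop:null} gives the claim.
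\end{proof}

\section{The asymptotic rank}\label{sec:rank}
Let $A$ be normal. Orthogonal changes of coordinates commute with (\ref{eq:P}), so we may write $A=\diag(A_u,A_s)$. The $n_u$ eigenvalues of $A_u$ have modulus at least one, and $r:=\|A_s\|<1$. We assume $n_u<n$. From now on $Z_t$, $Z_\infty$, $M_t$ and $W$ refer to $A_2=A_s$. Let $\Pi$ be the spectral projector of $A_s^\top A_s$ for the eigenvalue $r^2$.

\begin{proposition}\label{prop:ker}
Let $A$ be normal. For generic $Y_0$, either $Z_\infty>0$, or $\ker Z_\infty$ is spanned by one vector $v$ and $\Pi v\ne0$. If $n_u=0$, the first case never occurs. If $A$ has an eigenvalue of modulus $\mu\in[1,1/r)$, the first case is generic.
\end{proposition}
\begin{proof}
Let $n_u\ge1$. By (\ref{eq:Y}),
\begin{equation}\label{eq:lin}
\theta_t\le\sigma_{min}(Y_t)\le\|Y_t^{uu}\|\le\|Y_0\|+t\sup_k\|S_k\|.
\end{equation}
Thus Corollary \ref{cor:ker} applies, and $L=\Pi$ gives the first claim.

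Let $n_u=0$. Evaluating (\ref{eq:Zinf}) on $\mathrm{Im}(\Pi)$ we obtain
\begin{equation}\label{eq:sum}
\sum_t\theta_tr^{2t}\le\|Y_0+W\|.
\end{equation}
If $Z_\infty>0$, then $Y_t\ge\varepsilon r^{-2t}I$. For a constant tolerance this contradicts (\ref{eq:bounds}) and (\ref{eq:sum}), and the same is true whenever $\inf_tc_t>0$. This restriction is needed for the second claim, which we assert only when $\inf_tc_t>0$ and use only for constant $c$. The rest of the proof holds for arbitrary tolerances.

For the first claim, split $A=\diag(A_1,A_2)$, where $A_1$ acts on $\mathrm{Im}(\Pi)$. Since $\|A_2\|<r$, (\ref{eq:sum}) shows that Proposition \ref{prop:null} applies to the map $\Psi$ of this splitting. If $A_2$ is void, $\Psi$ is the identity and the conclusion of that proposition is trivial. We have
\[
Z_\infty=\Psi(Y_0)+W-\diag(dI,0),\qquad d=\sum_t\theta_tr^{2t}.
\]
Let $\mathcal N$ be the closure of
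\[
\{X-W+\diag(d'I,sI):\ X\in\Qs^n,\ \rank X\le n-2,\ d',s\in\Rs\}.
\]
Symmetric matrices of rank at most $n-2$ have codimension three. So $\mathcal N$ is semialgebraic of codimension at least one, and it has measure zero. It is invariant under $\Rs J$, hence $\dim\ker Z_\infty\le1$ generically. A kernel vector with $\Pi v=0$ has the form $(0,v_2)$, where $Z_\infty^{22}v_2=0$ and $(Y_0^{12}+W^{12})v_2=0$. Corollary \ref{cor:ker} generically excludes this.

For the last claim, let $A_\mu$ be the block of $A_u$ with eigenvalues of modulus $\mu$. By (\ref{eq:Y}),
\[
R_t:=(A_\mu^t)^\top Y_t^{\mu s}A_s^t=Y_0^{\mu s}+\sum_{k<t}(A_\mu^k)^\top S_k^{\mu s}A_s^k .
\]
Since $\mu r<1$, $R_t$ converges to a matrix $L$, equal to $Y_0^{\mu s}$ plus a constant. Let $Z_\infty v=0$. By (\ref{eq:Z}) and (\ref{eq:lin}), $v^\top Z_tv=O(tr^{2t})$. The Cauchy--Schwarz inequality for $Y_t>0$ gives
\[
\|R_tv\|^2\le\mu^{2t}\|Y_t^{uu}\|\,v^\top Z_tv=O\big(t^2(\mu r)^{2t}\big).
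\]
Hence $Lv=0$, and by Corollary \ref{cor:ker}, $v=0$ generically.
\end{proof}

\begin{theorem}\label{th:rank}
Let $A$ be invertible and normal, with $n_u<n$. Fix a bounded sequence $S_t\ge0$ and arbitrary tolerances $c_t>0$. For generic $P_0$, the solution of (\ref{eq:P}) satisfies
\[
\sigma_{n_u+2}(P_t)=O(r^{2t}).
\]
If $A$ has an eigenvalue with modulus in $[1,1/r)$, then $\sigma_{n_u+1}(P_t)=O(r^{2t})$ for generic $P_0$.
\end{theorem}
\begin{proof}
Let $k=\dim\ker Z_\infty$. If $x=A_s^t\xi$ with $\xi\perp\ker Z_\infty$, then
\[
x^\top Y_t^{ss}x=\xi^\top Z_t\xi\ge\varepsilon\|\xi\|^2\ge\varepsilon\|A_s\|^{-2t}\|x\|^2 .
\]
By the Courant--Fischer theorem, $Y_t$ has at least $n-n_u-k$ eigenvalues which are not smaller than $\varepsilon\|A_s\|^{-2t}$. Equivalently,
\begin{equation}\label{eq:CF}
\sigma_{n_u+k+1}(P_t)=O(\|A_s\|^{2t}).
\end{equation}
The first and last claims of Proposition \ref{prop:ker} complete the proof.
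\end{proof}

Normality can be replaced by norm conditions if we accept a weaker notion of genericity.

\begin{proposition}\label{prop:contr}
Let $S_t$ and $c_t$ be constant. Let $A=\diag(A_u,A_s)$ be invertible, not necessarily normal, with $\|A_u^{-1}\|\le1$ and $\alpha=\|A_s\|<1$. If $A_u$ is void, assume also that $\rho_n>\|A\|^2\|A^{-1}\|^2$. Then $\sigma_{n_u+2}(P_t)=O(\alpha^{2t})$ for $P_0$ in an open dense subset of $\Qs^n_+$.
\end{proposition}
\begin{proof}
We have $\theta_t=O(\beta^t)$, locally uniformly in $Y_0$, for some $\beta\in(1,\alpha^{-2})$. If $n_u\ge1$, this follows from (\ref{eq:lin}). Otherwise, it follows from (\ref{eq:bounds}), which gives
\[
\sigma_{min}(Y_{t+1})\le\|A^{-1}\|^2\big(\sigma_{min}(Y_t)/\rho_n+\|S\|\big).
\]
Thus $Z_\infty$ is continuous in $Y_0$, and the set where $\dim\ker Z_\infty\le1$ is open. The estimate (\ref{eq:CF}) did not use normality, so it remains to prove that this set is dense.

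Suppose that its complement contains a ball, and let $q=\dim\Qs^{n-n_u}$. In the ball, choose a closed $(q-1)$-dimensional cube on which only $Y_0^{ss}$ varies and $\tr Y_0^{ss}$ is constant. If two distinct points of the cube had the same $Z_\infty$, the difference of their solutions would satisfy
\[
\Delta_t^{ss}=\sum_{k\ge0}(\theta_{t+k}-\theta'_{t+k})M_k=O(\beta^t),
\]
contradicting Lemma \ref{lem:sep}. So the cube embeds topologically in the set of symmetric matrices with kernel dimension at least two. This algebraic set has dimension $q-3$, which is impossible by the invariance of dimension \cite{HW}.
\end{proof}

\section{Convergence analysis}\label{sec:ss}
Throughout this section $C$, $D$ and $c$ are constant, $(A,C)$ is observable, and $A$ is invertible and normal, with $n_u<n$ and no eigenvalue of modulus one. By (\ref{eq:bounds}), $Y_t-\theta_tI\ge Y_t/\rho$, and therefore
\begin{equation}\label{eq:low}
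Y_t\ge\sum_{k=1}^t\rho^{1-k}(A^{-k})^\top SA^{-k}.
\end{equation}
In particular $Y_t\ge\varepsilon I$.

We first discard the directions whose variance vanishes. Take $Y_0$ in the generic set of Proposition \ref{prop:ker}. Let the columns of $E_t$ be the first $n_u$ coordinate vectors, followed by $e_t=A_s^tv/\|A_s^tv\|$ if $Z_\infty$ is singular. Put $\bar Y_t=E_t^\top Y_tE_t$.

\begin{lemma}\label{lem:red}
We have $P_t-E_t\bar Y_t^{-1}E_t^\top\to0$ and $\theta_t/\theta(\bar Y_t)\to1$. If $n_u\ge1$, $\bar Y_t$ is bounded.
\end{lemma}
\begin{proof}
By (\ref{eq:Z}) and (\ref{eq:Zinf}),
\[
Y_t^{ss}=(A_s^{-t})^\top Z_\infty A_s^{-t}+T_t-W,\qquad T_t=\sum_{k\ge0}\theta_{t+k}M_k .
\]
The first term annihilates $e_t$. Put $\tau_t=1+\|T_t\|$. Since $\sum_t\theta_tr^{2t}$ converges, $\tau_t=o(r^{-2t})$.

If $n_u\ge1$, then $Y_t^{uu}$ is bounded because $\|A_u^{-1}\|<1$. Hence $\theta_t$, $\tau_t$ and $\bar Y_t$ are bounded. If $n_u=0$, then $\bar Y_t=e_t^\top(T_t-W)e_t$, where $T_t\ge\|T_t\|\Pi$ and $\|\Pi e_t\|\to1$. Using also $Y_t\ge\varepsilon I$, we see in both cases that $\bar Y_t/\tau_t$ stays in a compact set of positive definite matrices.

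Let $x\perp\mathrm{Im}(E_t)$. Write $x=A_s^t(\xi+\beta v)$ with $\xi\perp\ker Z_\infty$, omitting $\beta v$ if $Z_\infty>0$. Since $x\perp A_s^tv$ and $\|A_s^tv\|\ge r^t\|\Pi v\|$, we have $\|x\|\le r^t\|\xi\|$ and $|\beta|\le\|\xi\|/\|\Pi v\|$. For large $t$, uniformly in $x$,
\[
x^\top Y_tx\ge\varepsilon\|\xi\|^2,\qquad e_t^\top Y_tx=O(\tau_tr^t\|\xi\|)=o(\tau_t^{1/2}\|\xi\|).
\]
Moreover, $N_t=Y_t^{us}A_s^t$ obeys $N_{t+1}=A_u^{-\top}(N_t+S^{us}A_s^t)$. So $N_t\to0$ and $Y_t^{us}x=o(\|\xi\|)$.

It follows that $Y_t$ lies between $1-o(1)$ and $1+o(1)$ times its block diagonal part relative to $\mathrm{Im}(E_t)\oplus\mathrm{Im}(E_t)^\perp$. The second block is at least $\varepsilon r^{-2t}I$. Inverting, we get $\tau_t(P_t-E_t\bar Y_t^{-1}E_t^\top)\to0$. The claim on $\theta_t$ follows because the risk sensitivity parameter is a continuous homogeneous function of a nonzero $P\ge0$.
\end{proof}

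\begin{theorem}\label{th:stable}
Under the assumptions of this section, let $n_u=0$ and
\[
c_0=\tfrac12\big(r^{-2}+2\ln r-1\big).
\]
If $c\le c_0$, then $P_t\to0$ for every $P_0>0$. If $c>c_0$, then for generic $P_0$ there is a nonzero $w\in\mathrm{Im}(\Pi)$ such that, with $w_t=A^tw$,
\[
P_t-\frac{w_tw_t^\top}{\omega(w_t)}\to0,\qquad\omega(x):=\sum_{k\ge1}\rho^{1-k}(A^{-k}x)^\top S(A^{-k}x).
\]
In the latter case, if $\rank\Pi=1$ then $P_t$ converges to a rank-one matrix which does not depend on the generic $P_0$. If no eigenvalue of modulus $r$ is real, $P_t$ generically does not converge.
\end{theorem}
\begin{proof}
The condition $c\le c_0$ means $\rho r^2\le1$. By observability, each group of $n$ consecutive terms in (\ref{eq:low}) is then at least $\varepsilon I$. Hence $P_t\to0$.

Let $\rho r^2>1$. Then $\omega$ is a finite, positive definite quadratic form on $\mathrm{Im}(\Pi)$. By Proposition \ref{prop:ker}, $\bar Y_t$ is a scalar, and by Lemma \ref{lem:red}, $\theta_t=(1-\rho^{-1}+o(1))\bar Y_t$. Equation (\ref{eq:Y}) becomes
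\[
\bar Y_{t+1}=\|Ae_t\|^{-2}\big((\rho^{-1}+o(1))\bar Y_t+e_t^\top Se_t\big).
\]
Put $w=\Pi v$ and $\hat e_t=w_t/\|w_t\|$. Then $e_t-\hat e_t\to0$, $\|Ae_t\|\to r$, and
\[
\omega(\hat e_{t+1})=r^{-2}\big(\rho^{-1}\omega(\hat e_t)+\hat e_t^\top S\hat e_t\big).
\]
Since $1/(\rho r^2)<1$, $\bar Y_t$ is bounded and $\bar Y_t-\omega(\hat e_t)\to0$. Lemma \ref{lem:red} gives the asymptote, which depends only on the line spanned by $w_t$. If $\rank\Pi=1$, this line is fixed. If $P_t$ converges, the line converges to an $A$-invariant line in $\mathrm{Im}(\Pi)$, so some eigenvalue of modulus $r$ is real.
\end{proof}

We now allow unstable modes. A fixed point of (\ref{eq:P}) is called {\em attracting} if the Jacobian there has spectral radius less than one. It then attracts all nearby $P_0\ge0$.

Let the columns of $E$ be an orthonormal basis of an $A$-invariant subspace. Matrices $E\bar Y^{-1}E^\top$ keep their form under (\ref{eq:P}), and $\bar Y$ follows (\ref{eq:Y}) with $\bar A=E^\top AE$ and $\bar S=E^\top SE$. We call this the reduced iteration.

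\begin{lemma}\label{lem:att}
Assume that the eigenvalues of $A$ on $\Rs^n/\mathrm{Im}(E)$ are smaller in modulus than one and than all eigenvalues of $\bar A$. If $\bar Y>0$ is an attracting fixed point of the reduced iteration, then $P=E\bar Y^{-1}E^\top$ is attracting for (\ref{eq:P}).
\end{lemma}
\begin{proof}
The Jacobian of (\ref{eq:P}) at $P$ is
\[
X\mapsto\Phi\big(X+d\theta(X)P^2\big)\Phi^\top,\qquad\Phi=A\big(I+P(S-\theta I)\big)^{-1}.
\]
It preserves the symmetric matrices with image in $\mathrm{Im}(E)$, and it is stable there by assumption. On the quotient it acts as $X\mapsto\Phi X\Phi^\top$. The matrix $\Phi$ acts on $\mathrm{Im}(E)$ as $\bar A(\bar Y-\theta I+\bar S)^{-1}\bar Y=\bar Y^{-1}\bar A^{-\top}\bar Y$, and on $\Rs^n/\mathrm{Im}(E)$ as $A$. So the remaining eigenvalues are $\lambda'/\lambda$ and $\lambda'\lambda''$, where $\lambda$ is an eigenvalue of $\bar A$ and $\lambda',\lambda''$ are eigenvalues of $A$ on $\Rs^n/\mathrm{Im}(E)$. All have modulus less than one.
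\end{proof}

Let $n_u\ge1$, and let $\mu>1$ be the smallest modulus of an eigenvalue of $A_u$. When $\mu r>1$ and $\Pi=ee^\top$ has rank one, we define a threshold as follows. Let $\bar A,\bar S$ correspond to the span of the unstable subspace and $e$. No product of two eigenvalues of $\bar A$ equals one, so the Stein equation
\begin{equation}\label{eq:stein}
\bar A^\top Y\bar A=Y-\theta I+\bar S
\end{equation}
has a unique solution, namely $Y(\theta)=Y(0)+\theta(I-\bar A^\top\bar A)^{-1}$. Put
\[
\mathcal I=\{\theta>0:Y(\theta)>\theta I\},\qquad c_1=\inf_{\theta\in\mathcal I}\gamma(Y(\theta),\theta),
\]
with $c_1=\infty$ if $\mathcal I$ is empty.

\begin{theorem}\label{th:mixed}
Under the assumptions of this section, let $n_u\ge1$. For every $c>0$, (\ref{eq:P}) has a unique fixed point $P_\infty$ whose image is the unstable subspace, and $P_\infty$ is attracting. Moreover:
\begin{enumerate}
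\item If $\mu r<1$, then $P_t\to P_\infty$ for every $c>0$ and generic $P_0$.
\item Let $\mu r>1$ and $\rank\Pi=1$. If $c<c_1$, then $P_t\to P_\infty$ for generic $P_0$. If $c>c_1$, there is also an attracting fixed point of rank $n_u+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be the reduced iteration on the unstable subspace, and consider the norm
\[
\nu(\Delta)=\max\{\sigma_{max}(\Delta),0\}-\min\{\sigma_{min}(\Delta),0\}.
\]
If $aI\le\Delta\le bI$ with $a\le0\le b$, then the number $u$ in (\ref{eq:D}) lies in $[a,b]$. Thus $\nu(\Delta-uI)\le\nu(\Delta)$, and
\[
\nu\big(f(Y)-f(Y')\big)\le\mu^{-2}\nu(Y-Y').
\]
The orbits of $f$ are Cauchy. They are bounded below by (\ref{eq:low}), applied to the reduced model, which is observable. So $f$ has a unique positive definite fixed point, and it is attracting. It defines $P_\infty$, which is attracting by Lemma \ref{lem:att}.

If $Z_\infty>0$, Lemma \ref{lem:red} gives $\bar Y_{t+1}=f(\bar Y_t)+o(1)$, and hence $P_t\to P_\infty$. Together with Proposition \ref{prop:ker}, this proves item 1.

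For item 2, note that $y\mapsto h(1/y)$ is convex on $(1,\infty)$ by its power series. Therefore $\tr h(Y^{-1})$ is convex on $\{Y>I\}$, and
\[
\mathcal C=\{(Y,\theta):\ \theta>0,\ Y>\theta I,\ \gamma(Y,\theta)\le c\}
\]
is a convex cone. Suppose that $Y_0$ is generic and $Z_\infty$ is singular. After changing signs where necessary, $e_t\to e$. By Lemma \ref{lem:red},
\[
\bar A^\top\bar Y_{t+1}\bar A=\bar Y_t-\theta(\bar Y_t)I+\bar S+o(1),
\]
and the pairs $(\bar Y_t,\theta(\bar Y_t))$ stay in a compact subset of $\mathcal C$. Any limit point of their time averages belongs to $\mathcal C$ and solves (\ref{eq:stein}). Hence $c\ge c_1$. For $c<c_1$ we conclude that $Z_\infty>0$ generically, and so $P_t\to P_\infty$.

Let $c>c_1$. The open interval $\mathcal I$ is bounded, because the unstable block of $(I-\bar A^\top\bar A)^{-1}$ is negative definite. It is bounded away from zero, because $e^\top Y(\theta)e=(\theta-e^\top Se)/(1-r^2)$ and $e^\top Se>0$ by observability. The function $\psi(\theta)=\gamma(Y(\theta),\theta)$ tends to infinity at both ends of $\mathcal I$. It is convex in $1/\theta$, since $Y(\theta)/\theta$ is affine in $1/\theta$. So $\psi=c$ has two roots, and $\psi'(\theta_*)<0$ at the smaller root $\theta_*$. The matrix $Y(\theta_*)$ is a fixed point of the reduced iteration, with Jacobian
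\[
\Delta\mapsto\bar A^{-\top}\big(\Delta-\tr(\Gamma\Delta)I\big)\bar A^{-1}.
\]

Write $(\bar A^\top\bar A)^{-1}=\sum_{j=1}^lm_j\bar\Pi_j$, with spectral projectors $\bar\Pi_j$ and $m_1<\dots<m_{l-1}<1<m_l=r^{-2}$. The Jacobian preserves the span of the $\bar\Pi_j$, and on the quotient it acts as $\Delta\mapsto\bar A^{-\top}\Delta\bar A^{-1}$. Since $\mu r>1$, the only eigenvalue of this congruence outside the open unit disk is $r^{-2}$. It is simple, and its eigenvector $\bar\Pi_l$ has been factored out.

On the span of the $\bar\Pi_j$, every zero of
\[
F(z)=1+\sum_{j=1}^l\frac{m_j\tr(\Gamma\bar\Pi_j)}{z-m_j}
\]
is an eigenvalue of the Jacobian. The residues are positive and $F(0)=1-\tr\Gamma>0$. Since $\Gamma=-\nabla_Y\gamma/\partial_\theta\gamma$ and $\partial_\theta\gamma>0$,
\[
F(1)=1-\tr\big(\Gamma(I-\bar A^\top\bar A)^{-1}\big)=\psi'(\theta_*)/\partial_\theta\gamma<0 .
\]
So $F$ vanishes in each of the $l$ intervals into which $m_1,\dots,m_{l-1}$ divide $(0,1)$. These zeros account for all $l$ eigenvalues. The reduced fixed point is attracting, and Lemma \ref{lem:att} completes the proof.
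\end{proof}

\section{Examples}\label{sec:ex}
{\em Genericity is needed.} Take $A=rI$, $S=I$, $n\ge2$ and $\rho_nr^2>1$. If $P_0=I$, then $Y_{t+1}=r^{-2}(Y_t/\rho_n+I)$, and $P_t$ converges to a matrix of rank $n$. This is also the limit, from any $P_0>0$, of the Kalman filter with constant inflation factor $\rho_n$. By Theorem \ref{th:stable}, almost every perturbation of $P_0$ reduces the asymptotic rank of the robust filter from $n$ to one.

{\em Two steady states can coexist.} Take $A=\diag(\mu,r)$ with $0<r<1$ and $\mu r>1$, and $S=\diag(s_1,s_2)>0$. Then
\[
Y(\theta)=\diag\Big(\frac{s_1-\theta}{\mu^2-1},\frac{\theta-s_2}{1-r^2}\Big),\qquad\mathcal I=\Big(\frac{s_2}{r^2},\frac{s_1}{\mu^2}\Big).
\]
So $c_1$ is finite exactly when $s_2/r^2<s_1/\mu^2$. For $c>c_1$ the filter has attracting steady states of ranks one and two.

{\em Stability alone does not give the rank bound.} For $1<\eta<8/7$, take
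\[
A=\begin{bmatrix}1/4&2\\-1/8&1\end{bmatrix},\qquad S=\diag\Big(1-\frac{7\eta}8,\,1+4\eta\Big),\qquad c=h\Big(\frac1\eta\Big)+h\Big(\frac1{4\eta}\Big).
\]
The eigenvalues of $A$ are complex, with modulus $1/\sqrt2$. The matrix $Y=\eta\diag(1,4)$ has $\theta(Y)=1$, and it is a fixed point because
\[
A^\top YA=\eta\diag(1/8,8)=Y-I+S .
\]
As $\eta\downarrow1$ we have $c\to\infty$ and, by (\ref{eq:grad}), $\Gamma\to\diag(1,0)$. The Jacobian tends to the composition of the projection $\Delta\mapsto\Delta-\Delta_{11}I$ with the congruence by $A^{-1}$. Reversing the order of the two factors does not change the nonzero eigenvalues. On $\{\Delta_{11}=0\}$, the reversed composition is
\[
(\Delta_{12},\Delta_{22})\mapsto\big(\tfrac18\Delta_{22},\,-5\Delta_{12}+\tfrac3{16}\Delta_{22}\big).
\]
Its characteristic polynomial $z^2-\frac3{16}z+\frac58$ has roots of modulus $\sqrt{5/8}$. For $\eta$ close to one there is thus an attracting fixed point of rank two, although $n_u=0$.

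In real modal coordinates the same plant has a normal state matrix, and Theorem \ref{th:rank} bounds the generic asymptotic rank by one. The two filters differ because the minimax game measures the error in the Euclidean norm of the chosen coordinates.

\section{Conclusions}\label{sec:con}
For models with no process noise and an invertible normal state matrix, the robust Kalman filter generically retains at most one stable direction, however large the tolerance. A neutral or weakly unstable mode removes that direction too. For the constant observable models of Theorems \ref{th:stable} and \ref{th:mixed}, we have located the tolerance at which it appears.

Our rank bounds do not cover process noise or singular initial covariances. In the presence of unstable modes, we have not determined the threshold when $\mu r=1$, or when $\mu r>1$ and $\rank\Pi>1$. It also remains open whether the generic excess rank has a bound independent of $n$ for arbitrary state matrices. The last example shows that such a bound would be at least two.

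\end{document}
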